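# A Short Convergence Proof for Misspecified Kernel Methods for Roughly Forced Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baptista, Calvello, Darcy, Owhadi, Stuart and Yang approximate the solution of a roughly forced nonlinear PDE by minimizing a discretized negative Sobolev loss over a reproducing kernel Hilbert space that need not contain the solution. Their main theorem states that the minimizers converge to the solution. This note proves the theorem with one comparison function and one compactness argument. The proof needs no auxiliary minimization problem and no preparatory lemma. It lets the numbers of test functions and boundary points grow at arbitrary relative rates. It also removes an additional regularity hypothesis which, as we show, no stable bounded linear operator satisfies.

## 1. Introduction

### 1.1. Setting and Literature Review

This note concerns kernel approximations to the solution $u^*\in H^t(\Omega)$ of

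$$
\mathcal P(u)=\xi\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.1}
$$

The operator $\mathcal P:H^t(\Omega)\to H^{-s}(\Omega)$ may be nonlinear, and the forcing $\xi\in H^{-s}(\Omega)$ may have no pointwise values. Baptista et al. [1] approximate $u^*$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, using finitely many weak measurements of the equation and finitely many boundary values. Their main result [1, Theorem 3.8] is convergence in $H^t$ even when $u^*\notin\mathcal H_K$. The original proof is the only one known to me.

The closest antecedent of the argument below is the proof by Chen, Hosseini, Owhadi and Stuart [3, Theorem 1.2] for classical solutions $u^*\in\mathcal H_K$. They bound the minimizers by comparison with $u^*$, extract a limit by compactness, and identify it by uniqueness. We follow that pattern, with a fixed approximation of $u^*$ in place of $u^*$ and stability in place of uniqueness. Comparison with a smoother auxiliary element is an established idea in Tikhonov regularization with oversmoothing penalties [5, 6], and [1] uses a sequence of such elements for its continuum problem.

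Compactness arguments are also standard for discretized Tikhonov regularization [8, 9] and for neural residual minimization [4, 7]. Consistency of misspecified kernel methods with linear, randomly sampled pointwise constraints is proved in [2]. None of the tools used here is new. The point of this note is that they can be applied directly to the fully discretized problem, which makes the intermediate stages of [1] unnecessary.

### 1.2. Contributions and Outline

We first recall the two minimization problems of [1]. Both depend on a parameter $\gamma>0$.

**Continuum problem.** Minimize

$$
J(u;\gamma):=\|\mathcal P(u)-\xi\|_{H^{-s}}^2+\gamma\|u\|_{\mathcal H_K}^2
\quad\text{over } u\in\mathcal H_K \text{ with } u=g \text{ on }\partial\Omega. \tag{1.2}
$$

**Discretized problem.** Given an $N$-dimensional test space $\Phi^N\subset H^s_0$ and collocation points $X_M=\{x_1,\dots,x_M\}\subset\partial\Omega$, minimize

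$$
J^N(u;\gamma):=|\mathcal P(u)-\xi|_{\Phi^N}^2+\gamma\|u\|_{\mathcal H_K}^2
\quad\text{over } u\in\mathcal H_K \text{ with } u=g \text{ on } X_M. \tag{1.3}
$$

Here $|\cdot|_{\Phi^N}$ is the dual norm computed on $\Phi^N$ only; see (1.4).

**Contributions.**

- **(T1)** We give a short, self-contained proof that minimizers of (1.3) converge to $u^*$ (Theorem 3.1).
- **(T2)** The same proof gives a joint limit in $N$ and $M$, allows non-nested discretizations, and does not use Assumption R of [1].

**Outline.** Section 2 states the assumptions on the operator and the kernel. For completeness, it also gives brief proofs of the two continuum theorems of [1], although the main proof uses neither. Section 3 establishes (T1) and (T2). Appendix A justifies two remarks about the hypotheses.

### 1.3. Notation

The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, $s>0$, $t>\frac12$, and $g$ is continuous. We write $H^t_g$ for the functions in $H^t$ with trace $g$. As in [1], boundary values are understood pointwise: a function in $H^t\cap C(\overline\Omega)$ belongs to $H^t_g$ exactly when it equals $g$ on $\partial\Omega$.

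The space $H^{-s}$ is the dual of $H^s_0$, with pairing $[\cdot,\cdot]$, and

$$
|f|_{\Phi^N}:=\sup_{0\ne\psi\in\Phi^N}\frac{[f,\psi]}{\|\psi\|_{H^s_0}}
\ \le\ \sup_{0\ne\psi\in H^s_0}\frac{[f,\psi]}{\|\psi\|_{H^s_0}}=:\|f\|_{H^{-s}}. \tag{1.4}
$$

In particular, $J^N\le J$. For a double sequence,

$$
\limsup_{N,M\to\infty}a_{N,M}:=\inf_n\sup_{N,M\ge n}a_{N,M}\ \ge\ \limsup_{N\to\infty}\limsup_{M\to\infty}a_{N,M}. \tag{1.5}
$$

## 2. The Continuum Problem

Throughout, $u^*\in H^t_g$ satisfies $\mathcal P(u^*)=\xi$. We keep the labels that [1] gives to its assumptions.

**Assumption P.**

- **(P1)** The map $\mathcal P:H^t\to H^{-s}$ is continuous at every point of $H^t_g$.
- **(P2)** There are $\delta,C>0$ such that every $u\in H^t_g$ with $\|\mathcal P(u)-\xi\|_{H^{-s}}<\delta$ satisfies
$$\|u-u^*\|_{H^t}\le C\,\|\mathcal P(u)-\xi\|_{H^{-s}}.$$

**Assumption H.**

- **(H1)** $\mathcal H_K$ embeds compactly in $H^t$ and in $C(\overline\Omega)$.
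- **(H2)** $\mathcal H_K\cap H^t_g$ is dense in $H^t_g$.

**Remark 2.1.** In [1] the operator is introduced on $H^t$, and its domain is afterwards written as $H^t_g$, including in (P1). Problem (1.3), however, evaluates $\mathcal P$ outside $H^t_g$. The proof of [1, Theorem 3.8] accordingly applies (P1) to a sequence of which only the limit is known to lie in $H^t_g$. Our wording makes this use explicit. Continuity of the restriction to $H^t_g$ suffices for the present section, but not for convergence of (1.3); see Appendix A.1.

### 2.1. Existence of a Minimizer

Let $m(\gamma)$ denote the infimum in (1.2).

**Theorem 2.2 (Existence of a Minimizer).** *Assume (P1), (H1) and $\mathcal H_K\cap H^t_g\neq\emptyset$. Every minimizing sequence for (1.2) has a subsequence converging in $\mathcal H_K$ to a minimizer. If the minimizer is unique, the whole sequence converges.*

*Proof.* A minimizing sequence is bounded in $\mathcal H_K$, so $u_n\rightharpoonup v$ along a subsequence. By (H1), $u_n\to v$ in $H^t$ and uniformly, so $v$ is admissible. By (P1) and $m(\gamma)\le J(v;\gamma)$,

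$$
\lim_n\gamma\|u_n\|_{\mathcal H_K}^2=m(\gamma)-\|\mathcal P(v)-\xi\|_{H^{-s}}^2\le\gamma\|v\|_{\mathcal H_K}^2 .
$$

Hence $\lim_n\|u_n-v\|_{\mathcal H_K}^2=\lim_n\|u_n\|_{\mathcal H_K}^2-\|v\|_{\mathcal H_K}^2\le0$, and so $J(v;\gamma)=m(\gamma)$. For the last assertion, apply this to every subsequence. ∎

The same argument produces a minimizer of (1.3) when $\mathcal P$ is continuous on all of $H^t$.

### 2.2. Convergence as the Regularization Vanishes

**Theorem 2.3 (Convergence).** *Under Assumptions P and H, $m(\gamma)\to0$ as $\gamma\to0$, and any minimizers $u^\gamma$ of (1.2) converge to $u^*$ in $H^t$.*

*Proof.* Each $w\in\mathcal H_K\cap H^t_g$ satisfies $m(\gamma)\le J(w;\gamma)$, so $\limsup_{\gamma\to0}m(\gamma)\le\|\mathcal P(w)-\xi\|^2_{H^{-s}}$. By (H2) and (P1), this bound can be made arbitrarily small. Once $m(\gamma)<\delta^2$, (P2) gives $\|u^\gamma-u^*\|_{H^t}\le C\sqrt{m(\gamma)}$. ∎

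## 3. The Numerical Method

The discretization has to approximate each test function and each boundary point.

**Assumption D.**

- **(D1)** For every $\psi\in H^s_0$, $\operatorname{dist}_{H^s_0}(\psi,\Phi^N)\to0$ as $N\to\infty$.
- **(D2)** For every $x\in\partial\Omega$, $\operatorname{dist}(x,X_M)\to0$ as $M\to\infty$.

These follow from the conditions in [1], where the test spaces are nested with dense union and the boundary fill distance tends to zero.

### 3.1. Convergence of the Numerical Method

**Theorem 3.1 (Convergence to the True Solution).** *Let Assumptions P, H and D hold. For each $\gamma,N,M$, let $u^{\gamma,N,M}$ be any minimizer of (1.3). Then*

$$
\lim_{\gamma\to0}\ \limsup_{N,M\to\infty}\ \|u^{\gamma,N,M}-u^*\|_{H^t}=0 .
$$

*In particular, by (1.5), the conclusion of [1, Theorem 3.8] holds:*

$$
\lim_{\gamma\to0}\ \limsup_{N\to\infty}\ \limsup_{M\to\infty}\ \|u^{\gamma,N,M}-u^*\|_{H^t}=0 .
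$$

*Proof.* *Step 1: Comparison.* Let $0<\varepsilon<\delta$. By (H2) and (P1), some $w\in\mathcal H_K\cap H^t_g$ satisfies $\|\mathcal P(w)-\xi\|_{H^{-s}}<\varepsilon$. Then $J(w;\gamma)\le\varepsilon^2$ for all sufficiently small $\gamma$. Fix such a $\gamma$. Since $w$ is admissible in (1.3) and $J^N\le J$,

$$
|\mathcal P(u^{\gamma,N,M})-\xi|_{\Phi^N}^2+\gamma\|u^{\gamma,N,M}\|_{\mathcal H_K}^2\le\varepsilon^2
\qquad\text{for all }N,M. \tag{3.1}
$$

*Step 2: Passage to the limit.* Choose $N_k,M_k\to\infty$ along which the error tends to its upper limit, and put $u_k:=u^{\gamma,N_k,M_k}$. By (3.1), $(u_k)$ is bounded in $\mathcal H_K$. By (H1), we may therefore assume that it converges to some $v$, both in $H^t$ and in $C(\overline\Omega)$.

Given $x\in\partial\Omega$, (D2) provides $y_k\in X_{M_k}$ with $y_k\to x$. Uniform convergence gives

$$
v(x)=\lim_k u_k(y_k)=\lim_k g(y_k)=g(x).
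$$

Thus $v\in H^t_g$, and $\mathcal P(u_k)\to\mathcal P(v)$ in $H^{-s}$ by (P1).

Given $\psi\in H^s_0$, (D1) provides $\psi_k\in\Phi^{N_k}$ with $\psi_k\to\psi$. By (3.1),

$$
[\mathcal P(v)-\xi,\psi]=\lim_k\,[\mathcal P(u_k)-\xi,\psi_k]\le\lim_k\varepsilon\|\psi_k\|_{H^s_0}=\varepsilon\|\psi\|_{H^s_0}.
$$

Thus $\|\mathcal P(v)-\xi\|_{H^{-s}}\le\varepsilon<\delta$.

*Step 3: Stability.* Applying (P2) to $v$ yields

$$
\limsup_{N,M\to\infty}\|u^{\gamma,N,M}-u^*\|_{H^t}=\|v-u^*\|_{H^t}\le C\varepsilon .
$$

This holds for all sufficiently small $\gamma$, and $\varepsilon\in(0,\delta)$ was arbitrary. ∎

**Remark 3.2 (Error bound and inexact minimizers).** Minimality is used only to obtain (3.1). Taking $w=u^\gamma$ therefore gives

$$
\limsup_{N,M\to\infty}\|u^{\gamma,N,M}-u^*\|_{H^t}\le C\sqrt{m(\gamma)}\qquad\text{whenever } m(\gamma)<\delta^2 .
$$

Theorem 3.1 also holds for admissible functions whose loss is within $\tau(\gamma)$ of the infimum in (1.3), provided $\tau(\gamma)\to0$. Indeed, in Step 1 we still have $J(w;\gamma)+\tau(\gamma)\le\varepsilon^2$ for small $\gamma$.

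### 3.2. Comparison with the Original Proof

The proof in [1] takes the three limits one at a time.

1. As $M\to\infty$, a weak limit is extracted and shown to minimize a semi-discrete problem.
2. As $N\to\infty$, the value of that problem is shown to tend to $m(\gamma)$. This uses a continuum minimizer, consistency of the seminorms, an orthogonal splitting of the $H^{-s}$ norm, and a second compactness argument based on Assumption R.
3. As $\gamma\to0$, the continuum convergence theorem is applied. Its proof there uses a diagonal sequence of comparison functions.

A final argument passes from subsequences to the whole family. All of this can be avoided because (P2) does not require the limit $v$ to minimize anything. It requires only the correct boundary values and a small residual, and each follows from one line of Step 2.

**Remark 3.3 (Assumption R).** The omitted hypothesis asks that $\xi\in H^{-s+\eta}$ and $\mathcal P(H^t_g)\subset H^{-s+\eta}$ for some $\eta>0$. No bounded linear operator satisfies both this and (P2); see Appendix A.2. Removing it therefore matters for the simplest examples.

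For instance, Theorem 3.1 covers the first experiment of [1]. There $\Omega=(0,1)$, $s=t=1$, $g=0$, $\mathcal P(u)=-\nu u''+u$ with $\nu>0$, and $\xi\in H^{-1}$ is a realization of white noise. The RKHS is $H^3$ with an equivalent norm, the test functions are sines, and the collocation points are $0$ and $1$. Assumptions (P1), H and D are standard in this setting, and (P2) follows from coercivity.

## 4. Conclusion

Convergence of the misspecified kernel method follows directly from comparing the discrete minimizers with a single function of small residual. The penalty gives compactness, the measurements pass to the limit, and stability bounds the error. Like the original theorem, the result gives no explicit size for $N$ and $M$ in terms of $\gamma$.

## Appendix A. Auxiliary Proofs

This appendix supports Remarks 2.1 and 3.3. It is not used in the proof of any theorem.

### A.1. The Continuity Assumption

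We show that hypotheses on the restriction $\mathcal P|_{H^t_g}$ alone cannot imply convergence. Start from any instance of Assumptions P, H and D with $d\ge2$, $g=0$, $C^\infty(\overline\Omega)\subset\mathcal H_K$, $u^*\notin\mathcal H_K$, and $\mathcal P$ continuous on $H^t$.

Let $z_M$ be the polynomial $\prod_{y\in X_M}|x-y|^2$, scaled to have unit norm in $\mathcal H_K$. It vanishes on $X_M$ but does not belong to $H^t_g$. Redefine $\mathcal P(z_M):=\xi$ for every $M$. This leaves $\mathcal P|_{H^t_g}$ unchanged.

Problem (1.3) still has a minimizer, namely the old one if its loss was below $\gamma$, and $z_M$ otherwise. Since $J^N(z_M;\gamma)=\gamma$, every minimizer lies in the closed unit ball of $\mathcal H_K$. That ball is compact in $H^t$ and does not contain $u^*$. The error is therefore bounded below by a positive constant independent of $\gamma$, $N$ and $M$.

### A.2. Assumption R for Linear Operators

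Suppose that a bounded linear operator $\mathcal P:H^t\to H^{-s}$ satisfies (P2) and Assumption R. Let $V\subset H^t$ be the closed, infinite-dimensional subspace of functions with zero trace. Applying (P2) to $u^*+h$ for small $h\in V$ and rescaling gives

$$
\|h\|_{H^t}\le C\|\mathcal Ph\|_{H^{-s}}\qquad\text{for all }h\in V.
$$

Assumption R gives $\mathcal Ph=\mathcal P(u^*+h)-\xi\in H^{-s+\eta}$. By the closed graph theorem, $\mathcal P:V\to H^{-s+\eta}$ is bounded. By Rellich's theorem, $\mathcal P:V\to H^{-s}$ is then compact. A compact operator on an infinite-dimensional space cannot be bounded below, which is a contradiction.
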